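\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Lap}{\mathbf{\Delta}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{question}{Question}
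\newtheorem{rmk}{Remark}

\title{Two random Schr\"odinger operators attain the optimal diversity gap,\\ with applications to in-context learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a matrix almost commutes with a few random Schr\"odinger operators, how close is it to a scalar? The answer is measured by a spectral gap, which we call the diversity gap. For the operators $-\Delta+\lambda V$ on a box of side $M$ in $\Z^D$, no family of potentials with values in $[0,1]$, of any size, has a gap larger than a constant times $\min\{\lambda^2,M^{-2}\}$. We prove that for $D\ge2$, \emph{two} independent random potentials attain this order with high probability. This holds for every bounded non-degenerate single-site law, including Bernoulli, and uniformly over any bounded range of $\lambda$. The statement is false for $D=1$. In the finite difference scaling, we show that the gap of $N$ samples converges to $2(1-1/N)\operatorname{Var}(V)$ as the mesh is refined. As a consequence, we find the optimal factor by which the training loss of a linear transformer controls its error on arbitrary linear systems.
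\end{abstract}

\section{Introduction}
For $d\times d$ matrices $\A^{(1)},\dots,\A^{(N)}$, define the \textbf{diversity gap}
\begin{equation}\label{eq:gap}
\gamma_N=\min\Big\{\frac1N\sum_{i=1}^N\big\|[\A^{(i)},\X]\big\|^2:\ \X\in\R^{d\times d},\ \tr\X=0,\ \|\X\|=1\Big\},
\end{equation}
where $\|\cdot\|$ is the Frobenius norm. The centralizer of the family is trivial exactly when $\gamma_N>0$. Cole, Lu and Sehgal \cite{CLS} asked how likely this is for independent random matrices, and called the question the diversity problem. We study its stable form.

\begin{problem}[Quantitative diversity]\label{prob}
Let $\A^{(1)},\dots,\A^{(N)}$ be independent discretized Schr\"odinger operators with random potentials. Determine the size of $\gamma_N$ in terms of the mesh, the strength of the potential and the number of samples.
\end{problem}

For a fixed matrix plus an iid diagonal, \cite{CLS} gives $\p(\gamma_N>0)\ge1-d(d-1)c^{N/2}$ with $c<1$, which is informative once $N\gtrsim\log d$. Stronger probability bounds are given there when the Laplacian is added to the sample. None of these results estimates $\gamma_N$, and positivity alone says little about its size: for integer matrices of bounded operator norm, integrality turns $\gamma_2>0$ only into $\gamma_2\ge e^{-Cd^2}$. Gaps of this type are known for Haar unitaries \cite{Hastings}, and have been studied in physics for Lindblad generators with dense or banded random jump operators \cite{Can,OOG}. A Schr\"odinger operator carries far less randomness, possibly one bit per row. We know of no earlier bound on $\gamma_N$ that is even polynomial in $d$ for a bounded number of such operators.

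The closest techniques come from discrete unique continuation \cite{BK,BLMS,DS,LZ}. Li, Liu and Zhang \cite{LLZ} proved a probabilistic unique continuation principle in every dimension $D\ge2$. Ganguly and Nachmias \cite{GN} showed that eigenfunctions with Bernoulli potentials have almost full support. These works concern functions on $\Z^D$. Problem \ref{prob} concerns approximate solutions of a commutator equation on $\Z^{2D}$, with $d^2$ unknowns and only $Nd$ random variables. We indicate in Section \ref{sec:main} which ideas we borrow.

\subsection{Notational conventions}
Matrices are bold. We write $[M]=\{1,\dots,M\}$, $\Lambda=[M]^D$ and $d=M^D$, with $M\ge2$. On a lattice, $|\cdot|$ is the sup norm and $\sim$ denotes nearest neighbors. A matrix $\X$ is a function on $\Lambda^2$, extended by zero to $\Z^{2D}$. Its off-diagonal part is $\X^\circ$, and $\|\cdot\|_{\cS}$ is the $\ell^2$ norm over a set $\cS$. The Dirichlet Laplacian with unit spacing is $\Lap u(x)=\sum_{y\in\Lambda,\,y\sim x}u(y)-2Du(x)$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $D$ and on the parameters $\mu,\lambda_0$ introduced below.

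\subsection{Transferability of transformers and the diversity gap}
The interest in centralizers comes from \cite{CLXZ}, where a centralizer condition is shown to make a linear transformer transfer to new linear systems in the limit of infinite data. A model with small but nonzero training loss has weights that only \emph{almost} commute with the training tasks. Its error on a new task can then exceed its training loss by a factor of order $1/\gamma_N$; see Section \ref{sec:icl}. This leads to two questions.

\begin{question}
What is the largest gap that a training set of Schr\"odinger operators can have?
\end{question}
\begin{question}
How many random samples are needed to attain it?
\end{question}

\subsection{Summary of main contributions}
\begin{itemize}
\item For $D\ge2$, the answers are $\min\{\lambda^2,M^{-2}\}$, up to constants, and two. No regularity of the potential law is needed, and the sample is not augmented by the Laplacian (Theorem \ref{thm:main}).
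\item In the finite difference scaling, the gap has an explicit mesh-independent limit in every dimension (Theorem \ref{thm:FD}).
\item For $D=1$ the gap of two samples is polynomial, but its exponent can be arbitrarily large (Theorem \ref{thm:1D}).
\item For $D\ge2$, the identity and two random tasks give a linear transformer the best possible transfer inequality, up to a constant (Theorem \ref{thm:icl}).
\end{itemize}

\section{Diversity results for random Schr\"odinger operators}\label{sec:main}

\begin{assumption}\label{assum}
The samples are $\A^{(i)}=-\Lap+\lambda\V^{(i)}$ with $\lambda>0$ and $\V^{(i)}$ diagonal. The entries $V^{(i)}(x)$, for $i\in[N]$ and $x\in\Lambda$, are iid with a law $\mu$ on $[0,1]$ of variance $\sigma^2>0$.
\end{assumption}

This assumption is in force throughout. Every bounded non-degenerate law reduces to it by a shift and a change of $\lambda$. Let $\bar\A$ and $\bar\V$ be the sample means. Then
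\begin{equation}\label{eq:split}
\frac1N\sum_i\|[\A^{(i)},\X]\|^2=\|[\bar\A,\X]\|^2+\lambda^2\mathcal V(\X),\qquad
\mathcal V(\X)=\sum_{x,y}\kappa(x,y)\X(x,y)^2,
\end{equation}
where $\kappa(x,y)\in[0,1]$ is the empirical variance of the $N$ numbers $V^{(i)}(x)-V^{(i)}(y)$.

\subsection{Diversity of two samples}

\begin{thm}\label{thm:main}
Let $D\ge2$ and $\lambda_0>0$. There are $c,C>0$, depending only on $D,\mu,\lambda_0$, such that for all $M\ge2$ and $0<\lambda\le\lambda_0$,
\begin{equation}\label{eq:main}
\p\big(\gamma_2\ge c\min\{\lambda^2,M^{-2}\}\big)\ge1-CM^{-c}.
\end{equation}
Conversely, for every $D$, every $N$ and all potentials with values in $[0,1]$,
\begin{equation}\label{eq:upper}
\gamma_N\le\min\{\lambda^2,\,2\pi^2M^{-2}\}.
\end{equation}
\end{thm}

\begin{proof}[Proof of \eqref{eq:upper}]
A traceless unit matrix commuting with $\bar\A$ gives $\gamma_N\le\lambda^2$, by \eqref{eq:split}. Next let $\X$ be diagonal with entries $g(x)=\cos(\pi(x_1-\frac12)/M)$. It is traceless, and
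\[
\|[\A^{(i)},\X]\|^2=\sum_{x,y\in\Lambda:\,x\sim y}(g(x)-g(y))^2=8\sin^2\Big(\frac{\pi}{2M}\Big)\|\X\|^2.\qedhere
\]
\end{proof}

The lower bound is proved in Section \ref{sec:proofs}, in four stages.
\begin{enumerate}
\item A dimension count shows that in a typical off-diagonal box of $\Lambda^2$, every local solution of the two commutator equations vanishes near the center. It uses the fact that two layers determine a solution, as in \cite{BK}. Related arguments that reveal the potential gradually appear in \cite{LLZ,GN}.
\item A large entry of $\X$ starts a chain of large entries; this is the cone property used in \cite{LZ}. The chain must avoid typical boxes, so a loss of $e^T$ has probability at most $e^{-cT}$. This yields a polynomial gap, but with the wrong exponent.
\item For $D\ge2$ the constant $c$ can be made arbitrarily large. We grow a tree of chains whose total length far exceeds the logarithm of the loss. The tree slides along lattice diagonals, a device from \cite{BLMS,DS}.
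\item The losses therefore have high moments, and they average out in a Poincar\'e inequality for the diagonal of $\X$. For small $\lambda$ this is done on blocks of side $1/\lambda$, which are controlled by matrix concentration. The use of matrix concentration at weak disorder is in the spirit of \cite{BDH}.
\end{enumerate}

\begin{rmk}
The number $\gamma_2$ is the spectral gap of the Lindblad generator $\X\mapsto-\frac12\sum_{i=1}^2[\A^{(i)},[\A^{(i)},\X]]$. Thus two Anderson Hamiltonians, used as jump operators, produce relaxation on the diffusive time scale $M^2$ when $D\ge2$. This holds at every fixed disorder, even when each of the two is strongly localized.
\end{rmk}

\subsection{Diversity in the finite difference scaling}

\begin{thm}\label{thm:FD}
Let $D\ge1$ and $N\ge2$. There is $C=C(D)$ such that, with probability at least $1-C\exp(-M^{1/30})$, for all $0<\lambda\le1/M$,
\[
\Big|\frac{\gamma_N}{\lambda^2}-2\sigma^2\Big(1-\frac1N\Big)\Big|\le C\big((\lambda M)^{2/5}+M^{-1/10}\big).
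\]
\end{thm}

The proof is in Section \ref{sec:weak}. The finite difference matrices $-M^2\Lap+\V^{(i)}$ equal $M^2\A^{(i)}$ with $\lambda=M^{-2}$, so their gap is $\gamma_N/\lambda^2$. It converges to $2\sigma^2(1-1/N)$ as $M\to\infty$. Two samples therefore give half of the gap of an unlimited sample.

\subsection{Diversity in one dimension}

\begin{thm}\label{thm:1D}
Let $D=1$ and fix $\lambda>0$. The following hold with probability tending to one as $M\to\infty$.
\begin{enumerate}
\item $\gamma_2\ge M^{-C}$, where $C=C(\mu,\lambda)$.
\item If $\lambda>1$, $N$ is fixed, and $\mu$ is a Bernoulli law on $\{0,1\}$ with smaller atom $p_0$, then
\[
\gamma_N\le32\lambda^3M^{-\log\lambda/(2N\log(1/p_0))}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Part 1 is proved at the end of Section \ref{sec:spread}. For part 2, let $j$ be the largest integer with $2j+1\le\log M/(2N\log(1/p_0))$. Consider an interval of $2j+1$ sites with center $x_0$. With probability at least $M^{-1/2}$, all $N$ potentials equal $1$ at $x_0$ and $0$ on the rest of the interval. There are $\lfloor M/(2j+1)\rfloor$ disjoint intervals, so with probability tending to one this happens somewhere.

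Let $\varrho\in(-1/\lambda,0)$ solve $\varrho-1/\varrho=\lambda$. Put $\psi(x)=\varrho^{|x-x_0|}$ on the interval and $\psi=0$ outside it. With $E=2-\varrho-1/\varrho$, the vector $(\A^{(i)}-E)\psi$ has at most four nonzero entries, each of modulus at most $\lambda^{-j}$. So $\X=\psi\psi^T/\|\psi\|^2-\I/M$ satisfies $\|[\A^{(i)},\X]\|\le4\lambda^{-j}$ for every $i$. It is traceless and $\|\X\|^2\ge\frac12$. Hence $\gamma_N\le32\lambda^{-2j}$, which gives the claim.
\end{proof}

In particular, Theorem \ref{thm:main} fails for $D=1$. For Bernoulli potentials, reaching the order $M^{-2}$ there requires $N\gtrsim\log\lambda$ samples.

\section{Application to in-context learning}\label{sec:icl}
The linear transformer of \cite{CLXZ,CLS} has weights $\bP,\bQ\in\R^{d\times d}$. Given $n$ examples $(\mathbf x_j,\A\mathbf x_j)$ and a query $\mathbf x$, it predicts $\A\mathbf x$ by $\bP\A(\frac1n\sum_j\mathbf x_j\mathbf x_j^T)\bQ\mathbf x$. For independent standard Gaussian inputs, Wick's formula gives the mean squared error
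\begin{equation}\label{eq:risk}
\mathcal R_n(\A)=\|\bP\A\bQ-\A\|^2+\tfrac1n\big(\|\bP\A\|^2\|\bQ\|^2+\|\bP\A\bQ\|^2\big).
\end{equation}
As proposed in \cite{CLS}, we include the identity among the training tasks. Let $\mathcal L$ be the average of $\mathcal R_\infty(\A)=\|\bP\A\bQ-\A\|^2$ over the training tasks. By \eqref{eq:risk}, $\mathcal L$ is at most the expected training loss at any prompt length.

\begin{thm}\label{thm:icl}
In the setting of Theorem \ref{thm:main}, let $\Xi=\max\{M^2,\lambda^{-2}\}$ and take the training tasks $\I,\A^{(1)},\A^{(2)}$. With probability at least $1-CM^{-c}$, all weights with $\mathcal L\le c/\Xi$ satisfy
\[
\sup_{\|\A\|_\op\le1}\mathcal R_n(\A)\le C\,\Xi\,\mathcal L+\frac{Cd^2}{n},\qquad 1\le n\le\infty.
\]
The factor $\Xi$ is optimal up to a constant among all training sets that consist of $\I$ and any number of matrices $-\Lap+\lambda\V$ with potentials in $[0,1]$.
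\end{thm}

\begin{proof}
Work on the event in \eqref{eq:main} and let $\bE=\bP\bQ-\I$. Then $\|\bE\|\le\sqrt{3\mathcal L}\le\frac12$, so $\bP$ is invertible and
\[
[\bP,\A^{(i)}]=(\bP\A^{(i)}\bQ-\A^{(i)}-\A^{(i)}\bE)(\I+\bE)^{-1}\bP.
\]
With $t=\tr\bP/d$, it follows that $\|\bP-t\I\|\le C\sqrt{\Xi\mathcal L}\,\|\bP\|_\op\le\frac14\|\bP\|_\op$. In particular $\|\bP\|_\op\le\frac43|t|$. Replacing $(\bP,\bQ)$ by $(\bP/t,t\bQ)$ does not change the model, so we may take $t=1$. Since $\bQ-\I=\bP^{-1}(\I-\bP+\bE)$, both $\|\bP-\I\|$ and $\|\bQ-\I\|$ are at most $C\sqrt{\Xi\mathcal L}$. Now apply \eqref{eq:risk}.

For optimality, let $\X$ attain \eqref{eq:gap}, and take $\bP=e^{t\X}$, $\bQ=e^{-t\X}$ with $t\to0$. Then $\mathcal L\le\gamma_Nt^2+o(t^2)$. The mean of $\|[\X,\A]\|^2$ over Haar orthogonal $\A$ is $2$, so the supremum of $\mathcal R_\infty$ is at least $2t^2+o(t^2)$. By \eqref{eq:upper}, $2/\gamma_N\ge\Xi/\pi^2$.
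\end{proof}

\section{Conclusion and outlook}
In dimension at least two, a pair of random Schr\"odinger operators is as diverse as any training set of such operators, up to a constant factor. In dimension one, rare intervals on which the samples agree can prevent this. Our constants come partly from a compactness argument and are not explicit. We have treated potentials that are independent across sites. The separable potentials and finite element matrices of \cite{CLS} are not covered, and it would be interesting to find their gaps. Another open question is whether $M^2\gamma_2$ converges for fixed $\lambda$.

\section{Additional proofs}\label{sec:proofs}
Outside Section \ref{sec:weak} we take $N=2$ and $0<\lambda\le\lambda_0$, and we assume that $M$ is large.

\subsection{Chains and rigid points}
For $z=(x,y)\in\Lambda^2$ put $w(z)=x-y$, and call $x$ the \emph{row} of $z$. Let $\B_\rho(x)=\{x'\in\Lambda:|x'-x|\le\rho\}$ and $\Q_\rho(z)=\B_\rho(x)\times\B_\rho(y)$. Write $\W=\V^{(2)}-\V^{(1)}$, $u=\lambda V^{(1)}$ and $L\X=[\X,\A^{(1)}]$. On $\Lambda^2$ we have
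\begin{equation}\label{eq:L}
L\X(x,y)=\sum_{x'\sim x}\X(x',y)-\sum_{y'\sim y}\X(x,y')+(u(y)-u(x))\X(x,y).
\end{equation}
The \emph{residual} of $\X$ is
\[
f(z)=|L\X(z)|+|W(x)-W(y)|\,|\X(z)|.
\]

A \emph{direction} is a vector $\theta\in\{\pm e_1,\dots,\pm e_D\}$. For $v\in\Z^D$ we write $z+v=(x+v,y)$. The \emph{$\theta$-successors} of $z$ are the point $z+\theta$ and its neighbors in $\Z^{2D}$ other than $z$. If $z+\theta\in\Lambda^2$, then \eqref{eq:L} gives
\begin{equation}\label{eq:step}
|\X(z)|\le|L\X(z+\theta)|+\lambda_0|\X(z+\theta)|+\sum_{z'\sim z+\theta,\ z'\ne z}|\X(z')|.
\end{equation}
Let $b=4D+\lambda_0$. The coefficients of the successors add up to $b-1$, so
\begin{equation}\label{eq:cone}
|L\X(z+\theta)|\le|\X(z)|/b\quad\Longrightarrow\quad|\X(z')|\ge|\X(z)|/b\ \text{ for some $\theta$-successor }z'.
\end{equation}
A \emph{$\theta$-chain of length $r$} is a sequence $z_0,\dots,z_r$ in $\Lambda^2$ in which each point is a $\theta$-successor of the previous one. Inspecting the possible steps gives three facts.
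\begin{itemize}
\item[(C1)] A step raises $\theta\cdot x$ by $1$ or $2$ and changes every other coordinate of $z$ by at most $1$. It moves each of $x$ and $w$ by at most $2$ in the $\ell^1$ norm.
\item[(C2)] A step strictly raises $\theta\cdot w$, unless it is the step $(\theta,\theta)$, which preserves $w$.
\item[(C3)] For a direction $\theta'\perp\theta$, no step lowers $(\theta+\theta')\cdot w$. Every step strictly raises $(\theta-\theta')\cdot x$, except the step $(\theta+\theta',0)$, which preserves it.
\end{itemize}

Fix $v_0$ and $p,\eta\in(0,1)$ with $\mu([0,v_0-\eta])\ge p$ and $\mu([v_0+\eta,1])\ge p$. Let $J=2D+1$ and $K=4^J+1$. Given positive integers $h,k$ and $\tau\in(0,\frac12]$, call $z$ \emph{$\tau$-rigid} if $|w(z)|>2Kh$ and, for every $\X$,
\[
|\X|\le1\ \text{ and }\ f\le\tau^k\ \text{ on }\Q_{Kh}(z)\quad\Longrightarrow\quad|\X|<\tau\ \text{ on }\Q_h(z).
\]
This property depends only on the potentials in $\B_{Kh}(x)\cup\B_{Kh}(y)$.

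\begin{lemma}\label{lem:rigid}
For every $\delta>0$ there are $h$ and $k$, with $2^{1-k}<\eta$, such that the following holds for all $\tau\in(0,\frac12]$ and all $z=(x,y)$ with $|w(z)|>2Kh$. Conditionally on $V^{(1)}$ and on the values of $V^{(2)}$ outside $\B_{Kh}(x)$, the point $z$ is $\tau$-rigid with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Abbreviate $\Q_\rho=\Q_\rho(z)$ and $\Q_*=\Q_{4^Jh}$. For $x'\in\B_{Kh}(x)$, let $\xi(x')=1$ if $V^{(2)}(x')\ge v_0+\eta$, let $\xi(x')=-1$ if $V^{(2)}(x')\le v_0-\eta$, and let $\xi(x')=0$ otherwise. For $(x',y')\in\Q_*$, let $\varsigma(x',y')=1$ if $v_0-V^{(1)}(x')\ge W(y')$, and $\varsigma(x',y')=-1$ otherwise. The conditioning fixes $u$ and $\varsigma$ and leaves $\xi$ iid. On the set
\[
\mathcal Z_\xi=\{(x',y')\in\Q_*:\ \xi(x')=\varsigma(x',y')\}
\]
we have $|W(x')-W(y')|\ge\eta$.

\paragraph{Step 1: exact solutions.}
We claim that for \emph{any} fixed $u$ and $\varsigma$, with probability at least $1-C/h$ over $\xi$, every $\X$ with $L\X=0$ on $\Q_*$ and $\X=0$ on $\mathcal Z_\xi$ vanishes on $\Q_h$.

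For a set $\cS$ of rows, consider the space of all $\X$ that satisfy $L\X=0$ on $\Q_*$ and vanish at the points of $\mathcal Z_\xi$ with row in $\cS$. Let $n(\cS,\mathcal T)$ be the dimension of its restriction to $\mathcal T\subset\Lambda^2$. This number decreases in $\cS$ and is subadditive in $\mathcal T$. Let $\cS_t$ contain each row independently with probability $t$, independently of $\xi$. For $\rho\le4^Jh$ put
\[
\Phi_\rho(t)=\E\,n(\cS_t,\Q_\rho),\qquad \mathcal T_\rho(x')=\{x'\}\times\B_\rho(y).
\]

Adding a row $x'\in\B_\rho(x)\setminus\cS$ to $\cS$ lowers $n(\cS,\Q_\rho)$ by at least $n(\cS,\mathcal T_\rho(x')\cap\mathcal Z_\xi)$. The space defined by $\cS$ does not depend on $\xi(x')$. The two sets $\mathcal T_\rho(x')\cap\mathcal Z_\xi$ obtained for $\xi(x')=\pm1$ cover $\mathcal T_\rho(x')$. So the decrease, averaged over $\xi(x')$, is at least $p\,n(\cS,\mathcal T_\rho(x'))$. Differentiating the product measure, we get
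\begin{equation}\label{eq:russo}
-\Phi_\rho'(t)=\sum_{x'}\E\big[n(\cS_t\setminus\{x'\},\Q_\rho)-n(\cS_t\cup\{x'\},\Q_\rho)\big]\ge p\sum_{x'\in\B_\rho(x)}\E\,n(\cS_t,\mathcal T_\rho(x')).
\end{equation}

Choose a direction $\theta$ with $x+Kh\theta\in\Lambda$. Let $h\le\rho\le4^{J-1}h$ and $\rho\le j<2\rho$ be integers. Suppose that $L\X=0$ on $\Q_*$ and that $\X$ has a nonzero entry in $\Q_\rho$. By \eqref{eq:cone} and (C1), a $\theta$-chain of nonzero entries leads from it to a row $x'$ with $\theta\cdot(x'-x)\in\{j,j+1\}$. The chain has fewer than $3\rho$ steps and stays in $\Q_{4\rho}$. Thus $n(\cS,\Q_\rho)$ is at most the sum of $n(\cS,\mathcal T_{4\rho}(x'))$ over the rows $x'\in\B_{4\rho}(x)$ in these two layers. Averaging over $j$ and using \eqref{eq:russo} gives
\[
\Phi_\rho(t)\le-\frac{2}{ph}\Phi'_{4\rho}(t).
\]
Since $\Phi_\rho$ is non-increasing, integration over $[t-1/J,t]$ yields $\Phi_\rho(t)\le\frac{2J}{ph}\Phi_{4\rho}(t-1/J)$. After $J$ iterations,
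\[
\Phi_h(1)\le\Big(\frac{2J}{ph}\Big)^J|\Q_*|\le\frac Ch.
\]
Markov's inequality proves the claim. Fix $h$ with $C/h\le\delta$.

\paragraph{Step 2: approximate solutions.}
We use the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}: if $F,G\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $F=0$ wherever $G=0$, then $F^{k_0}\le C_0G$ for some $k_0$ and $C_0$.

Fix $\varsigma$ and a set $\mathcal F$ of configurations $\xi$ of probability greater than $\delta$. Consider the compact set of all tuples $(u,(\X_\xi)_{\xi\in\mathcal F})$, where $u:\B_{Kh}(x)\cup\B_{Kh}(y)\to[0,\lambda_0]$ and $\X_\xi:\Q_{Kh}\to[-1,1]$. On it define
\[
F=\min_{\xi\in\mathcal F}\max_{\Q_h}|\X_\xi|,\qquad
G=\max_{\xi\in\mathcal F}\max_{\Q_*}\big(|L\X_\xi|+\eta\mathbf 1_{\mathcal Z_\xi}|\X_\xi|\big).
\]
By Step 1, $G=0$ implies $F=0$. Up to translation there are finitely many choices of the two boxes, of $\varsigma$ and of $\mathcal F$. Since $F\le1$, one pair $k_0,C_0$ serves for all of them. Choose $k>k_0$ with $C_02^{k_0-k}<1$ and $2^{1-k}<\eta$.

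Now take the actual $u$ and $\varsigma$. Let $\mathcal F$ be the set of $\xi$ for which some $\X_\xi:\Q_{Kh}\to[-1,1]$ has $\max_{\Q_h}|\X_\xi|\ge\tau$ and $|L\X_\xi|+\eta\mathbf 1_{\mathcal Z_\xi}|\X_\xi|\le\tau^k$ on $\Q_*$. If $z$ is not $\tau$-rigid, then $\xi\in\mathcal F$. If $\mathcal F$ had probability greater than $\delta$, we would get $\tau^{k_0}\le C_0\tau^k$, contrary to the choice of $k$.
\end{proof}

From now on, $h$ and $k$ are those given by Lemma \ref{lem:rigid} for $\delta=((1-p)/C_1)^3$, where $C_1=(26K+1)^{2D}$. Call a chain \emph{$\tau$-open} if each of its points $(x,y)$ has $x\ne y$, has $|W(x)-W(y)|<\eta$, and is at distance more than $h$ from every $\tau$-rigid point.

\begin{lemma}\label{lem:peierls}
There are $c_0>0$ and $r_0\ge6Kh$ with the following property. Let $r\ge r_0$ and $\tau\in(0,\frac12]$, and fix $n\ge1$ points whose rows are at mutual distance at least $5r$. The probability that each of them starts a $\tau$-open chain of length $r$ is at most $e^{-c_0nr}$.
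\end{lemma}

\begin{proof}
Condition on $V^{(1)}$. We begin with an observation. Let $\mathcal E_1,\dots,\mathcal E_l$ be events, with $\mathcal E_j$ determined by $V^{(2)}$ on $\cS_j\cup\cS_j'$. Suppose that the $\cS_j$ are disjoint, that each $\cS_j'$ meets at most one $\cS_i$, and that $\mathcal E_j$ has conditional probability at most $q$ given the values outside $\cS_j$. Then
\begin{equation}\label{eq:indep}
\p(\mathcal E_1\cap\dots\cap\mathcal E_l)\le q^{l/3}.
\end{equation}
To see this, join $i\ne j$ when $\cS_j'$ meets $\cS_i$. Every subgraph has at most as many edges as vertices, so the graph is $3$-colorable. Take a largest color class and condition on the values outside its sets $\cS_j$. Its events become independent, each with probability at most $q$.

Consider a $\theta$-chain of length $r$. By (C2), the indices at which $|\theta\cdot w|\le3Kh$ form an interval, within which at most $6Kh$ steps differ from $(\theta,\theta)$. Put $l=\lfloor r/(21Kh)\rfloor$. The chain therefore contains either
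\begin{itemize}
\item[(I)] $l$ consecutive points joined by steps $(\theta,\theta)$, or
\item[(II)] at least $r/3$ consecutive points with $|w|>3Kh$.
\end{itemize}
At least $n'=\lceil n/2\rceil$ of the $n$ chains have the same type. There are at most $2^{n+1}$ ways to choose the type and $n'$ starting points. By (C1), rows on different chains are at distance at least $r$.

For type (I), each run can be chosen in at most $(Cr)^{2D}$ ways. At each point $(x,y)$ of a run we have $x\neq y$ and $|W(x)-W(y)|<\eta$. This event has conditional probability at most $1-p$ given all sites but $x$. We apply \eqref{eq:indep} to these $ln'$ events, with the sets $\{x\}$ and $\{y\}$.

For type (II), keep $l$ of the points, spaced $6Kh$ steps apart, and round their coordinates down to $1+h\Z$. Each rounded point $(x,y)$ lies in $\Lambda^2$, has $|x-y|>2Kh$, and is not $\tau$-rigid. The rows of all rounded points are at mutual distance more than $4Kh$. Consecutive rounded points differ by at most $13Kh$, so there are at most $(Cr)^{2D}C_1^l$ choices for each chain. We apply \eqref{eq:indep} and Lemma \ref{lem:rigid}, with the sets $\B_{Kh}(x)$ and $\B_{Kh}(y)$.

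By the choice of $\delta$, the total probability is at most $2^{n+1}\big((Cr)^{2D}(1-p)^{l/3}\big)^{n'}$. This is at most $e^{-c_0nr}$ for large $r$.
\end{proof}

\begin{lemma}\label{lem:open}
Let $r\ge r_0$ and $\tau\in(0,\frac12]$. Suppose that $z=(x,y)$ and a direction $\theta$ satisfy $x+2r\theta\in\Lambda$, and that either $\theta\cdot w(z)\ge1$ or $|w(z)|>2r$. If $|\X(z)|\ge b^r\tau$, while $|\X^\circ|\le1$ and $f\le\tau^k$ on $\Q_{3r}(z)$, then $z$ starts a $\tau$-open chain of length $r$.
\end{lemma}

\begin{proof}
We have $f<\eta\tau$ on $\Q_{3r}(z)$. So \eqref{eq:cone} produces a $\theta$-chain with $|\X(z_j)|\ge b^{r-j}\tau\ge\tau$. It avoids the diagonal by (C2) or (C1). At each of its points, $|W(x_j)-W(y_j)|\le f(z_j)/\tau<\eta$. If a $\tau$-rigid point $z'$ were within distance $h$ of $z_j$, then $\Q_{Kh}(z')$ would be an off-diagonal subset of $\Q_{3r}(z)$. Rigidity would give $|\X(z_j)|<\tau$, a contradiction.
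\end{proof}

\subsection{Spreading of large entries}\label{sec:spread}
For integers $q\ge2$ and $r\ge1$, put
\begin{equation}\label{eq:param}
T=12\lceil e^q\rceil r,\qquad R=qT,\qquad\Gamma=\big(b(2+q)^2\big)^{2T}.
\end{equation}
The next lemma is deterministic, and it is the reason for the assumption $D\ge2$. Its point is that $R/\log\Gamma\to\infty$ as $q\to\infty$.

\begin{lemma}\label{lem:spread}
Let $z=(x,y)$, and let $\theta_1\perp\theta_2$ be directions with $x+4R\theta_1,\ x+4R\theta_2\in\Lambda$. Suppose that $|\X(z)|\ge a_0>0$ and that $f\le a_0\Gamma^{-2}$ on $\Q_{3R}(z)$. Then there are at least $R/(72r)$ points of $\Q_{3R}(z)$ at which $|\X|\ge a_0\Gamma^{-2}$ and whose rows are at mutual distance at least $5r$. Each is reached from $z$ by a $\theta_1$-chain followed by a $\theta_2$-chain, both of length at most $R$.
\end{lemma}

\begin{proof}
We first build chains that advance in two diagonal coordinates at once, and then arrange them in a tree.

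\paragraph{Step 1: moves.}
Fix directions $\theta\perp\theta'$ and let $v=\theta+\theta'$. A \emph{move of type $\theta'$} from a point $z'$ with $a=|\X(z')|>0$ is the following $\theta$-chain. Pass through $z'+v,z'+2v,\dots$ for as long as the $i$th of these points satisfies $|\X|\ge a/(i+1)$. Suppose this ends at $z'+jv$, with $j\ge0$. Then
\[
|\X(z'+jv)|-|\X(z'+(j+1)v)|\ge\frac{a}{(j+2)^2}.
\]
Provided that $f(z'+jv+\theta)\le a/(b(j+2)^2)$, inequality \eqref{eq:step} gives a successor of $z'+jv$, other than $z'+(j+1)v$, at which $|\X|\ge a/(b(j+2)^2)$. The move ends at that successor. By (C3), it raises $(\theta-\theta')\cdot x$ by at least $1$, and no step lowers either of $(\theta\pm\theta')\cdot x$.

Make $2T$ moves, alternating the types $\theta'$ and $-\theta'$, but stop at once if the chain reaches length $R$. The numbers $j$ of these moves, including an unfinished one, add up to at most $R$. By the inequality of arithmetic and geometric means, the product of the factors $b(j+2)^2$ is at most $\Gamma$. So along the whole chain, $|\X|$ is at least $\Gamma^{-1}$ times its initial value.

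Build such a chain from $z$ with $(\theta,\theta')=(\theta_1,\theta_2)$, and call it the trunk. From each of its points, build a branch with $(\theta,\theta')=(\theta_2,\theta_1)$. By (C1), all points involved lie in $\Q_{3R}(z)$, and the assumption on $x$ ensures that \eqref{eq:step} applies at each step. The hypothesis on $f$ supplies the proviso in every move. All points of the trunk and the branches have $|\X|\ge a_0\Gamma^{-2}$.

If one of these chains has length $R$, we take every $5r$th point of it and are done, by (C1). So assume that all of them complete their $2T$ moves.

\paragraph{Step 2: counting separated points.}
For $z'=(x',y')$ let $s(z')=(\theta_1+\theta_2)\cdot x'$ and $t(z')=(\theta_1-\theta_2)\cdot x'$. For $0\le j\le T$, let $s_j,t_j$ be the values on the trunk after $2j$ moves, and call the branch from that point branch $j$. Both integer sequences are strictly increasing. Along branch $j$, the quantities $s-s_j$ and $t_j-t$ are non-decreasing, and each goes from $0$ to at least $T$. Define
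\[
H(z')=\max_{0\le j\le T}\min\{s(z')-s_j,\ t_j-t(z')\}.
\]
Each of $s,t,H$ is integer valued, changes by at most $2$ in a step, and is $2$-Lipschitz as a function of the row. Along each branch $j$, the function $H$ starts at $0$ and ends at a value of at least $T$.

Let $l=12ri$ with $1\le i\le\lceil e^q\rceil$, so that $l\le T$. For each $j\in3l\Z\cap[0,T]$, take the first point of branch $j$ with $H\ge l$. At that point $H\in\{l,l+1\}$, and hence
\[
0\le s-s_j\le l+1\qquad\text{or}\qquad0\le t_j-t\le l+1.
\]
At least $T/(6l)$ of these indices $j$ satisfy the same alternative; keep only their points. The values of $s$, or of $t$, at two kept points differ by at least $3l-(l+1)\ge10r$. Points kept for different $l$ have values of $H$ that differ by at least $12r-1\ge10r$. So all kept points have rows at mutual distance at least $5r$. Their number is at least
\[
\sum_{i=1}^{\lceil e^q\rceil}\frac{T}{72ri}\ge\frac{qT}{72r}=\frac{R}{72r}.\qedhere
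\]
\end{proof}

\begin{prop}\label{prop:local}
For every $\eps\in(0,1]$ there are $\alpha\in(0,\eps]$ and $\Theta\ge1$, depending only on $\eps,D,\mu,\lambda_0$, with the following property. Let $\Theta\le m\le M/(10\Theta)$ and $z=(x,y)$ with $x\ne y$. With probability at least $1-e^{-\alpha m}$, every $\X$ satisfies
\begin{equation}\label{eq:local}
|\X(z)|\le e^{-\alpha m}\max_{\Q_{\Theta m}(z)}|\X^\circ|+e^{\eps m}\max_{\Q_{\Theta m}(z)}f.
\end{equation}
If $D\ge2$, the probability is at least $1-e^{-m}$, except possibly when $D=2$ and both $x$ and $y$ are within distance $\Theta m$ of one corner of $\Lambda$.
\end{prop}

\begin{proof}
We use \eqref{eq:param}, with $r$ the least integer such that $R\ge144m/c_0$. For fixed $q$ and large $\Theta$, the number $r$ is as large as we wish, $R\le288m/c_0$, and $9R\le\Theta m$. Put $\tau=e^{-T}\Gamma^{-2}b^{-r}$. Then
\[
k\log(1/\tau)\le CT\log(2+q)\le C\,\frac{\log(2+q)}{q}\,m,
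\]
with $C$ independent of $q$. Fix $q$ so large that the right side is at most $\eps m$. Then fix $\alpha\le\eps$ such that $\min\{T,c_0r\}\ge\alpha m$, and finally take $\Theta$ large.

Suppose that \eqref{eq:local} fails for some $\X$. Scaling so that $|\X(z)|=e^{-\alpha m}$, we obtain
\begin{equation}\label{eq:bad}
|\X(z)|\ge e^{-T},\qquad\text{while }\ |\X^\circ|\le1\ \text{ and }\ f\le e^{-\eps m}\le\tau^k\ \text{ on }\Q_{9R}(z).
\end{equation}
Transposing $\X$ transposes $f$, so we are free to exchange $x$ and $y$.

Write $w=w(z)$. If $|w|>5R$, call a direction $\theta$ \emph{free} when $x+4R\theta\in\Lambda$. If $|w|\le5R$, require also that $y+4R\theta\in\Lambda$. Every axis has a free direction, since $M\ge90R$. When $|w|\le5R$, some free direction has $\theta\cdot w\ne0$, and after an exchange $\theta\cdot w\ge1$. In both cases \eqref{eq:bad} and Lemma \ref{lem:open} show that $z$ starts a $\tau$-open chain of length $r$. By Lemma \ref{lem:peierls}, this has probability at most $e^{-c_0r}\le e^{-\alpha m}$.

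For the stronger bound we choose free directions $\theta_1\perp\theta_2$. If $|w|>5R$, any pair will do. If $|w|\le5R$, we arrange that $(\theta_1+\theta_2)\cdot w\ne0$, as follows.
\begin{itemize}
\item If $D\ge3$, pick a free direction on each axis. If all their pairwise sums were orthogonal to $w$, then $w$ would be zero.
\item If $D=2$ and we are not in the corner case, then one axis has two free directions $\pm\theta_2$. For $\theta_1$ free on the other axis, $(\theta_1\pm\theta_2)\cdot w$ cannot both vanish.
\end{itemize}
After an exchange, $(\theta_1+\theta_2)\cdot w\ge1$.

Lemma \ref{lem:spread} with $a_0=e^{-T}$ now gives $n=\lceil R/(72r)\rceil$ points $z'\in\Q_{3R}(z)$ with $5r$-separated rows and $|\X(z')|\ge b^r\tau$. If $|w|>5R$, then $|w(z')|>R\ge2r$ by (C1). Otherwise $(\theta_1+\theta_2)\cdot w(z')\ge1$ by (C3), so $\theta_i\cdot w(z')\ge1$ for some $i$. By Lemma \ref{lem:open}, each of the $n$ points starts a $\tau$-open chain of length $r$. Lemma \ref{lem:peierls} and a union bound over the positions of the points bound the probability of this by
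\[
(7R)^{2Dn}e^{-c_0nr}\le e^{-c_0nr/2}\le e^{-c_0R/144}\le e^{-m}.
\]
The first inequality holds because $R/r$ is fixed and $r$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1D}, part 1]
Apply Proposition \ref{prop:local} with $\lambda_0=\lambda$, $\eps=1$ and $m=(3/\alpha)\log M$. With probability at least $1-1/M$, \eqref{eq:local} holds at all off-diagonal points. Then $\max|\X^\circ|\le2e^m\max f$. By \eqref{eq:L}, consecutive diagonal entries differ by at most $\max f+b\max|\X^\circ|$. So a traceless $\X$ satisfies $\|\X\|\le M^C\max f$. Finally, $\max f\le(1+\lambda^{-1})\sum_{i=1}^2\|[\A^{(i)},\X]\|$.
\end{proof}

\subsection{Weak coupling and the proof of Theorem \ref{thm:FD}}\label{sec:weak}
Here $N\ge2$ is arbitrary, $\sigma_N^2=\sigma^2(1-1/N)$, and constants depend only on $D$. Let $\psi_j$, $j\in[M]^D$, be the orthonormal sine eigenbasis of $-\Lap$. The eigenvalues are $E_j=\sum_i(2-2\cos\frac{\pi j_i}{M+1})$, and $\psi_j(x)^2\le(2/M)^D$. For $\delta>0$, let $\Pi_\delta$ be the orthogonal projection of $\R^{d\times d}$ onto the span of the matrices $\psi_j\psi_{j'}^T$ with $|E_j-E_{j'}|\le\delta$. Then
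\begin{equation}\label{eq:window}
\|\Y-\Pi_\delta\Y\|\le\delta^{-1}\|[\Lap,\Y]\|.
\end{equation}
We use an elementary count twice. Among $n$ equally spaced points on the circle, the proportion whose cosine lies in a given interval of length $\delta$ is at most $C(\sqrt\delta+1/n)$.

\begin{lemma}\label{lem:conc}
Let $1\le\ell\le M$, and let $\cS\subset\Lambda$ have at most $2(6\ell)^D$ elements. With probability at least $1-C\exp(-\ell^{1/30})$, every $\Y$ supported on $\cS\times\cS$ satisfies
\[
\big|\mathcal V(\Y)-2\sigma_N^2\|\Y^\circ\|^2\big|\le C\ell^{-1/10}\big(\|\Y\|^2+\ell^2\|[\Lap,\Y]\|^2\big).
\]
\end{lemma}

\begin{proof}
Let $\Pi=\Pi_\delta$ with $\delta=\ell^{-1/2}$, and let $P_x$ be the coordinate projection onto $\{x\}\times\cS$. If $\Y$ has a single nonzero row $\mathbf y^T$, in position $x$, then
\[
\|\Pi\Y\|^2=\sum_{j'}\langle\mathbf y,\psi_{j'}\rangle^2\sum_{j:\,|E_j-E_{j'}|\le\delta}\psi_j(x)^2\le C(\sqrt\delta+1/M)\|\Y\|^2,
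\]
by the count applied to $j_1$. Hence $\|P_x\Pi P_x\|_\op\le\rho:=C\ell^{-1/4}$.

Put $\omega_x=(V^{(i)}(x)-\bar V(x))_{i\le N}\in\R^N$ and
\[
\kappa_0(x,y)=\tfrac1N\langle\omega_x,\omega_x-\omega_y\rangle-\sigma_N^2.
\]
For $x\ne y$ we have $\kappa(x,y)-2\sigma_N^2=\kappa_0(x,y)+\kappa_0(y,x)$. Moreover $|\kappa_0|\le1$, and $\kappa_0(x,y)$ has mean zero given $\omega_y$. Let $U$ be entrywise multiplication by $\kappa_0$ on the off-diagonal part of $\cS\times\cS$, and by zero elsewhere.

Label the sites of $\cS$ by distinct binary strings of a common length $O(\log2\ell)$. Classify a pair $(x,y)$ by the first position at which its labels differ and by the digit of $x$ there. Within one class, the sites that occur as rows are disjoint from those that occur as columns. Fix a class, condition on its column sites, and let $U_x$ be the part of $U$ in this class and in row $x$. The self-adjoint operators $\Pi U_x\Pi$ are independent and centered, and
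\[
(\Pi U_x\Pi)^2=\Pi U_x(P_x\Pi P_x)U_x\Pi\preceq\rho\,\Pi P_x\Pi,\qquad\sum_x\Pi P_x\Pi\preceq\Pi.
\]
All of these operators, and the $\Pi P_x\Pi$, have range in the fixed space $\Pi(\R^{\cS\times\cS})$, of dimension at most $|\cS|^2$.

We apply the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp}: if $Z_x$ are independent centered self-adjoint $n\times n$ matrices with $Z_x^2\preceq B_x^2$ for deterministic self-adjoint $B_x$, then
\[
\p\Big(\Big\|\sum_xZ_x\Big\|_\op\ge t\Big)\le2n\exp\Big(-\frac{t^2}{8\|\sum_xB_x^2\|_\op}\Big).
\]
Take $t=\ell^{-1/10}/\log2\ell$, so that $t^2/\rho\ge c\ell^{1/20}/(\log2\ell)^2$. Summing over the classes, we get $\|\Pi U\Pi\|_\op\le C\ell^{-1/10}$ with the stated probability. By \eqref{eq:window},
\[
|\langle\Y,U\Y\rangle|\le C\ell^{-1/10}\|\Y\|^2+2\ell^{1/2}\|[\Lap,\Y]\|\,\|\Y\|.
\]
Adding the same inequality for $\Y^T$ proves the lemma.
\end{proof}

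\begin{proof}[Proof of Theorem \ref{thm:FD}]
We first show that every traceless diagonal matrix $\bZ$ satisfies
\begin{equation}\label{eq:diagsmall}
\|\Pi_\delta\bZ\|^2\le C\big(\sqrt{\delta M}+1/M\big)\|\bZ\|^2.
\end{equation}
Let $\iota$ be $2^{-D/2}$ times the odd extension from $\Lambda$ to the torus of side $n=2M+2$. It is an isometry and intertwines the two Laplacians. Let $\tilde\bZ$ be the diagonal matrix on the torus obtained by even extension, with zeros on the reflecting hyperplanes. Then $\tr\tilde\bZ=0$ and $\|\tilde\bZ\|^2=2^D\|\bZ\|^2$. Also $\Pi_\delta\bZ=\iota^T(\tilde\Pi_\delta\tilde\bZ)\iota$, where $\tilde\Pi_\delta$ is the analogous projection for the torus. It therefore suffices to prove \eqref{eq:diagsmall} on the torus.

In the Fourier basis, the $(k+q,k)$ entry of $\tilde\bZ$ depends only on $q$, and it vanishes for $q=0$. The corresponding difference of eigenvalues is $\sum_i4\sin(q_i/2)\sin(k_i+q_i/2)$. If $q_i\ne0$, then $|\sin(q_i/2)|\ge2/n$. By the count applied to $k_i$, the difference lies in $[-\delta,\delta]$ for a proportion at most $C(\sqrt{\delta n}+1/n)$ of the frequencies $k$. This proves \eqref{eq:diagsmall}.

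Now let $\X$ be traceless with $\|\X\|=1$ and $\|[\Lap,\X]\|\le2\lambda$, and put $\bZ=\X-\X^\circ$. By \eqref{eq:window},
\[
\|\bZ\|^2=\langle\bZ,\X\rangle\le\|\Pi_\delta\bZ\|+(2\lambda/\delta)\|\bZ\|.
\]
With $\delta M=(\lambda M)^{4/5}$, this and \eqref{eq:diagsmall} give $\|\bZ\|^2\le C((\lambda M)^{2/5}+1/M)$. On the event of Lemma \ref{lem:conc} with $\cS=\Lambda$ and $\ell=M$, we conclude that
\begin{equation}\label{eq:Vlimit}
|\mathcal V(\X)-2\sigma_N^2|\le C\big((\lambda M)^{2/5}+M^{-1/10}\big).
\end{equation}
Since $\|[\bar\V,\X]\|\le1$, this applies to every traceless unit $\X$ with $\|[\bar\A,\X]\|\le\lambda$. By \eqref{eq:split} and \eqref{eq:upper}, a minimizer of \eqref{eq:gap} is such a matrix, and it has $\gamma_N\ge\lambda^2\mathcal V(\X)$. A traceless unit matrix commuting with $\bar\A$ is another, and it has $\gamma_N\le\lambda^2\mathcal V(\X)$. Apply \eqref{eq:Vlimit} to both.
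\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:main}}
Write $g(x)=\X(x,x)$, and let $g_\B$ be the mean of $g$ over a set $\B$. We need one more deterministic estimate.

\begin{lemma}\label{lem:diag}
Let $\B\subset\Lambda$ be a box with between $\ell$ and $6\ell$ sites on each side, and let $\B^+$ be its $1$-neighborhood. Then
\[
\|g-g_\B\|_\B\le C\big(\ell\,\|[\Lap,\X]\|_{\B\times\B}+\|\X^\circ\|_{\B^+\times\B^+}\big).
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the interior of the union of the closed unit cubes centered at the sites of $\B$. Regard $g-g_\B$ as a step function of mean zero on $\Omega$. By Bogovski\u\i's theorem \cite[Theorem III.3.1]{Galdi}, it is the divergence of a field $\mathbf v\in H_0^1(\Omega;\R^D)$ with $\|\nabla\mathbf v\|_{L^2}\le C\|g-g_\B\|_\B$. Rescaling $\Omega$ to the unit cube shows that $C$ depends only on $D$.

Extend $\mathbf v$ by zero, and let $j_i(x)$ be its flux through the face from $x$ to $x+e_i$. Then $j_i(x)=0$ unless $x,x+e_i\in\B$, and
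\[
\sum_i\big(j_i(x)-j_i(x-e_i)\big)=g(x)-g_\B\qquad(x\in\B).
\]
The trace and Poincar\'e inequalities on cubes of bounded size bound the discrete gradient of $j_i$ on $\Z^D$: we have $\|\nabla j_i\|\le C\|\nabla\mathbf v\|_{L^2}$. Since $j_i$ is supported in $\B$, also $\|j_i\|\le C\ell\|\nabla j_i\|$.

Put $X_v(x)=\X(x+v,x)$. For $x,x+e_i\in\B$,
\[
[\Lap,\X](x+e_i,x)=g(x)-g(x+e_i)+\sum_{\theta\ne-e_i}\big(X_{e_i+\theta}(x)-X_{e_i+\theta}(x-\theta)\big).
\]
Multiply by $j_i(x)$, sum over $x$ and $i$, and sum by parts. The terms in $g$ give $\|g-g_\B\|_\B^2$. In the last sum, which involves only off-diagonal entries, the differences move onto $j_i$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main}]
We may assume that $M$ is large. Fix $\eps=1/(64(2D+1))$, take $\alpha$ and $\Theta$ from Proposition \ref{prop:local}, and put $\alpha'=\alpha/(80D)$. Let $\ell_0$ and $m_0$ be large integer constants.

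\paragraph{Step 1: blocks.}
Let $\ell=\min\{\lfloor1/\lambda\rfloor,M\}$ if this number is at least $\ell_0$, and let $\ell=1$ otherwise. Then
\begin{equation}\label{eq:ell}
\lambda\ell\le\max\{1,\lambda_0\},\qquad\ell\ge c\min\{1/\lambda,M\}.
\end{equation}
Divide $[M]$ into $M'=\lfloor M/\ell\rfloor$ intervals with lengths in $[\ell,2\ell)$. This divides $\Lambda$ into blocks $\nu\in[M']^D$, and $\Lambda^2$ into blocks $\zeta\in[M']^{2D}$. We identify a block with its index. Define
\[
a(\zeta)=\|\X^\circ\|_\zeta,\qquad\phi(\zeta)=\ell\|L\X\|_\zeta+\|[\W,\X]\|_\zeta.
\]
By \eqref{eq:ell}, $\|\phi\|^2\le C\lambda^{-2}\sum_i\|[\A^{(i)},\X]\|^2$ and $M'/\lambda\le C\max\{M,1/\lambda\}$. It therefore suffices to show that, with probability at least $1-CM^{-c}$, every $\X$ satisfies
\begin{equation}\label{eq:goal}
\min_{t\in\R}\|\X-t\I\|^2\le C(M')^2\|\phi\|^2.
\end{equation}
By \eqref{eq:L} and \eqref{eq:ell}, we have $\ell\|[\Lap,\X]\|_\zeta\le C(a+\phi)(\zeta)$. We use this whenever we apply Lemma \ref{lem:diag}.

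\paragraph{Step 2: a typical block.}
We claim that for each $\zeta$, with probability at least $1-C\exp(-\ell^{1/30})$, every $\X$ satisfies
\begin{equation}\label{eq:typical}
a(\zeta)\le C\ell^{-1/20}\max_{|\zeta'-\zeta|\le2}a(\zeta')+C\max_{|\zeta'-\zeta|\le2}\phi(\zeta').
\end{equation}
Here $C$ does not depend on $\ell_0$ or $m_0$.

Let $\B\times\B'$ be the union of the blocks $\zeta'$ with $|\zeta'-\zeta|\le1$. If $\B\cap\B'$ is empty, put $t=0$. Otherwise it is a box as in Lemma \ref{lem:diag}, and we put $t=g_{\B\cap\B'}$. Let $\chi(z)=(1-\operatorname{dist}(z,\zeta)/\ell)_+$, with the distance measured in $\Lambda^2$, and let $\Y$ be the entrywise product of $\chi$ and $\X-t\I$. Since $\chi$ is $\ell^{-1}$-Lipschitz, Lemma \ref{lem:diag} gives
\[
\|\Y\|+\ell\|[\Lap,\Y]\|\le C\|\X-t\I\|_{\B\times\B'}+\ell\|[\Lap,\X]\|_{\B\times\B'}\le C\max_{|\zeta'-\zeta|\le2}(a+\phi)(\zeta').
\]
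Moreover $a(\zeta)\le\|\Y^\circ\|$ and $\mathcal V(\Y)=\frac14\|[\W,\Y]\|^2\le\|[\W,\X]\|^2_{\B\times\B'}$. Lemma \ref{lem:conc} with $\cS=\B\cup\B'$ proves \eqref{eq:typical}.

\paragraph{Step 3: tail bounds.}
Call $\zeta$ \emph{$m$-good} if every $\X$ satisfies
\begin{equation}\label{eq:good}
a(\zeta)\le e^{-\alpha'm}\max_{|\zeta'-\zeta|\le2\Theta m}a(\zeta')+e^{3\eps m}\max_{|\zeta'-\zeta|\le2\Theta m}\phi(\zeta').
\end{equation}
Let $m_*=\lceil(2D+1)\log M\rceil$. When $D=2$, a \emph{corner block} is one that contains a point $(x,y)$ with $x$ and $y$ both within $2\Theta m_*$ of one corner. There are $O(\log^4M)$ of these. We claim that for $m_0\le m\le m_*$,
\begin{equation}\label{eq:tail}
\p(\zeta\text{ is not $m$-good})\le
\begin{cases}e^{-\alpha m}&\text{for corner blocks},\\ e^{-m}&\text{for all other blocks}.\end{cases}
\end{equation}

Suppose first that $(2\ell)^{2D}\le e^{\alpha m}$. Apply Proposition \ref{prop:local}, with $2m$ in place of $m$, at every off-diagonal point of $\zeta$. The union bound, and the passage from the maximum to the $\ell^2$ norm, each cost a factor of at most $e^{\alpha m}$. This gives \eqref{eq:tail}.

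Suppose instead that $(2\ell)^{2D}>e^{\alpha m}$. Since $m_0$ is large, $\ell\ne1$, and so $\ell\ge\ell_0$. For large $\ell_0$ and $m_0$, the constants of Step 2 then satisfy
\[
C\ell^{-1/20}\le(2\ell)^{-1/40}\le e^{-\alpha'm},\qquad C\le e^{3\eps m},\qquad C\exp(-\ell^{1/30})\le(2\ell)^{-2D/\alpha}\le e^{-m}.
\]
Thus \eqref{eq:typical} implies \eqref{eq:good}, and \eqref{eq:tail} follows again.

\paragraph{Step 4: moments along lines.}
A \emph{line} is the intersection of $[M']^{2D}$ with a set $\zeta+\Z(e_i,e_i)$. Let $m(\zeta)$ be the least integer $m\in[m_0,m_*]$ for which $\zeta$ is $m$-good. By \eqref{eq:tail}, it exists for all $\zeta$ with probability at least $1-CM^{-c}$. We claim that, with probability at least $1-CM^{-c}$, also
\begin{equation}\label{eq:lines}
\sum_{\zeta\in\mathcal J}e^{8\eps m(\zeta)}\le CM'\qquad\text{for every line }\mathcal J.
\end{equation}

If $\ell\ge\sqrt M$, then \eqref{eq:typical} holds at all blocks with this probability, so $m(\zeta)=m_0$ for all $\zeta$. Suppose that $\ell<\sqrt M$, so that $M'\ge\sqrt M/2$. Whether $\zeta=(\nu,\nu')$ is $m$-good depends only on the potentials in the blocks within $2\Theta m$ of $\nu$ or $\nu'$. This set of blocks meets the corresponding set of at most $C\log M$ other points of the line. So the line splits into $O(\log M)$ classes, in each of which the events are independent.

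By Hoeffding's inequality, the number of blocks in a class that are not $m$-good exceeds its mean by $(M')^{3/5}$ with probability at most $\exp(-2(M')^{1/5})$. Take a union bound over classes, lines and $m$. With the required probability, each line contains at most $M'e^{-m}+C(M')^{2/3}$ blocks that are not $m$-good, corner blocks included. Since $8\eps<1$ and $e^{8\eps m_*}\le CM^{1/8}\le C(M')^{1/4}$, the sum in \eqref{eq:lines} is at most
\[
M'e^{8\eps m_0}+\sum_{m=m_0}^{m_*-1}e^{8\eps(m+1)}\big(M'e^{-m}+C(M')^{2/3}\big)\le CM'.
\]
The rest of the proof is deterministic on this event.

\paragraph{Step 5: the off-diagonal part.}
Let $\beta=\alpha'/(4\Theta)$. For a nonnegative function $F$ on the blocks of $\Lambda^2$, put
\[
\widetilde F(\zeta)=\sum_{\zeta'}e^{-\beta|\zeta-\zeta'|}F(\zeta'),\qquad\text{so that}\quad\|\widetilde F\|\le C\|F\|.
\]
Fix $\zeta_0$, and let $\zeta$ maximize $e^{-\beta|\zeta-\zeta_0|}a(\zeta)$. Then $a(\zeta')\le e^{\beta|\zeta'-\zeta|}a(\zeta)$ for all $\zeta'$. Apply \eqref{eq:good} with $m=m(\zeta)$. The first term on its right side is at most $e^{-\alpha'm/2}a(\zeta)\le\frac12a(\zeta)$. The second is at most
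\[
F(\zeta):=e^{4\eps m(\zeta)}\widetilde\phi(\zeta).
\]
Hence $a(\zeta_0)\le2e^{-\beta|\zeta-\zeta_0|}F(\zeta)\le2\widetilde F(\zeta_0)$. Since $\phi\le F$, we obtain
\begin{equation}\label{eq:F}
a+\phi\le3\widetilde F,\qquad\|\X^\circ\|^2=\|a\|^2\le4\|\widetilde F\|^2\le CM'\|\phi\|^2.
\end{equation}
The last step uses $e^{8\eps m(\zeta)}\le CM'$, which follows from \eqref{eq:lines}.

\paragraph{Step 6: the diagonal part.}
Put $G(\nu)=\ell^{D/2}g_\nu$. Apply Lemma \ref{lem:diag} to one block of $\Lambda$, and to the union of two adjacent blocks. The function $\widetilde F$ changes by a bounded factor over bounded distances, so \eqref{eq:F} gives
\begin{equation}\label{eq:G}
\|g-g_\nu\|_\nu\le C\widetilde F(\nu,\nu),\qquad|G(\nu)-G(\nu')|\le C\widetilde F(\nu,\nu)\quad\text{for }\nu'\sim\nu.
\end{equation}
Extend $F$ and $\widetilde\phi$ by zero outside $[M']^{2D}$. On an axis-parallel line $\mathcal I$ of $[M']^D$, the oscillation of $G$ satisfies
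\[
\osc_{\mathcal I}G\le C\sum_{v\in\Z^{2D}}e^{-\beta|v|}\sum_{\nu\in\mathcal I}F\big((\nu,\nu)+v\big).
\]
For each $v$, the blocks in the inner sum lie on one line. By \eqref{eq:lines} and the Cauchy--Schwarz inequality,
\[
(\osc_{\mathcal I}G)^2\le CM'\sum_ve^{-\beta|v|}\sum_{\nu\in\mathcal I}\widetilde\phi\big((\nu,\nu)+v\big)^2.
\]
Let $\bar G$ be the mean of $G$. Tensorization of the variance for the uniform measure on $[M']^D$ yields
\[
\sum_\nu|G(\nu)-\bar G|^2\le M'\sum_{\mathcal I}(\osc_{\mathcal I}G)^2\le C(M')^2\|\phi\|^2.
\]
With $t=\ell^{-D/2}\bar G$, this bound, \eqref{eq:F} and \eqref{eq:G} give
\[
\|\X-t\I\|^2\le\|\X^\circ\|^2+\sum_\nu\|g-g_\nu\|_\nu^2+2^D\sum_\nu|G(\nu)-\bar G|^2\le C(M')^2\|\phi\|^2.
\]
This is \eqref{eq:goal}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BDH} A. Black, R. Drogin and F. Hern\'andez. Self-consistent equations and quantum diffusion for the Anderson model. Preprint, 2025.
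\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BK} J. Bourgain and A. Klein. Bounds on the density of states for Schr\"odinger operators. \emph{Invent. Math.} 194, 2013.
\bibitem{BLMS} L. Buhovsky, A. Logunov, E. Malinnikova and M. Sodin. A discrete harmonic function bounded on a large portion of $\Z^2$ is constant. \emph{Duke Math. J.} 171, 2022.
\bibitem{Can} T. Can. Random Lindblad dynamics. arXiv:1902.01442, 2019.
\bibitem{CLS} F. Cole, Y. Lu and S. Sehgal. A theory of diversity for random matrices with applications to in-context learning of Schr\"odinger equations. arXiv:2601.12587, 2026.
\bibitem{CLXZ} F. Cole, Y. Lu, W. Xu and T. Zhang. In-context learning of linear systems: generalization theory and applications to operator learning. arXiv:2409.12293, 2024.
\bibitem{DS} J. Ding and C. K. Smart. Localization near the edge for the Anderson Bernoulli model on the two dimensional lattice. \emph{Invent. Math.} 219, 2020.
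\bibitem{Galdi} G. P. Galdi. \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed. Springer, 2011.
\bibitem{GN} S. Ganguly and A. Nachmias. Eigenfunctions of Bernoulli Schr\"odinger operators have almost full support. arXiv:2612.35493, 2026.
\bibitem{Hastings} M. B. Hastings. Random unitaries give quantum expanders. \emph{Phys. Rev. A} 76, 2007.
\bibitem{LLZ} L. Li, S. Liu and L. Zhang. Localization near the edge for the lattice Anderson--Bernoulli model on general dimension. arXiv:2609.30209, 2026.
\bibitem{LZ} L. Li and L. Zhang. Anderson--Bernoulli localization on the three-dimensional lattice and discrete unique continuation principle. \emph{Duke Math. J.} 171, 2022.
\bibitem{OOG} D. Orgad, V. Oganesyan and S. Gopalakrishnan. Dynamical transitions from slow to fast relaxation in random open quantum systems. arXiv:2211.13298, 2022.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
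\end{thebibliography}

\end{document}
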